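\documentclass[preprint]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]

\newcommand{\up}{^{\uparrow}}
\newcommand{\minRow}{\mathit{minRow}}
\newcommand{\parent}{\operatorname{parent}}
\newcommand{\key}{\operatorname{key}}

\begin{document}

\begin{frontmatter}

\title{Sweep\_CVC: an enumerative algorithm for biclustering of numerical datasets with delay linear in the number of rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
RIn-Close\_CVC2, due to Veroneze and Von Zuben, lists the maximal biclusters with approximately constant values on columns of an $n \times m$ numerical matrix without storing the biclusters already found. Its time bound is $O(n^3m^2)$ per bicluster, which is $n^2$ times that of In-Close2, the algorithm for binary data from which it descends. We remove this factor. Our algorithm, Sweep\_CVC, is deterministic, complete, correct and non-redundant. After sorting each column once, it has worst-case delay $O(nm^2)$ and uses $O(n+m)$ words of memory besides the sorted input. It supports a minimum number of rows, a separate tolerance for each column, and missing values. The linear dependence on $n$ is optimal for explicit output. The main idea is to define the parent of a bicluster by a row order that depends on the bicluster, in such a way that all candidates arising in one column can be tested together in $O(nm)$ time. If a symbol table is allowed, delay $O(nm\min\{n,m\})$ is attainable.
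\end{abstract}

\begin{keyword}
Biclustering \sep Maximal biclusters \sep Polynomial delay \sep Reverse search
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Biclustering looks for groups of objects that behave alike on a group of attributes, such as genes with similar expression under some of the measured conditions \cite{MO04}. Heuristics return some of these groups. An enumerative algorithm returns all the maximal ones, and since their number $q$ may be exponential, its cost is measured per bicluster.

For a binary matrix with $n$ rows and $m$ columns, the maximal biclusters of ones are the formal concepts of Formal Concept Analysis (FCA). They are listed by Close-by-One (CbO) \cite{Kuz93}, LCM \cite{LCM} and In-Close2 \cite{And11}, among others, and In-Close2 spends $O(nm^2)$ time per bicluster. In the terminology of \cite{VBZ17,VZ18}, these algorithms are:

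\begin{enumerate}
  \item Efficient: the time per bicluster is polynomial in the size of the matrix. We use the strong form of this requirement, a bound on the \emph{delay}, that is, on the time before the first output, between two consecutive outputs, and after the last one.
  \item Complete: no maximal bicluster is missed.
  \item Correct: each output satisfies the consistency criterion.
  \item Non-redundant: each output is maximal, and none is repeated.
\end{enumerate}

Veroneze, Banerjee and Von Zuben \cite{VBZ17} extended In-Close2 to biclusters with constant values on columns (CVC) in numerical matrices, where each column of a bicluster may vary by at most a tolerance $\epsilon$. Their algorithm RIn-Close\_CVC records every bicluster in a symbol table. Veroneze and Von Zuben \cite{VZ18} eliminated the table in RIn-Close\_CVC2, with a bound of $O(n^3m^2)$ time per bicluster. Their later RIn-Close\_CVC3 \cite{VZ20} avoids redundancy by the same strategy, and adds pruning rules, missing values and a tolerance for each column. Other exhaustive methods have been proposed, for instance in \cite{KCBN14,LSLW09}, and several are compared in \cite[Section~3]{VZ20}. To our knowledge, the first two lines of Table~\ref{tab:bounds} are the best worst-case bounds published for the problem.

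\begin{table}[ht]
\centering
\small
\caption{Worst-case time per bicluster. The last two bounds are bounds on the delay, after sorting the columns once.}
\begin{tabular}{llll}
\toprule
Algorithm & Case & Time per bicluster & Symbol table \\
\midrule
RIn-Close\_CVC \cite{VBZ17,VZ18} & $\epsilon \ge 0$ & $O(n^2m(m+\log n))$ plus searches & yes \\
RIn-Close\_CVC2 \cite{VZ18} & $\epsilon \ge 0$ & $O(n^3m^2)$ & no \\
RIn-Close\_CVCP \cite{VBZ17} & $\epsilon = 0$ & $O(nm(m+\log n))$ & no \\
In-Close2 \cite{And11} & binary & $O(nm^2)$ & no \\
\midrule
Sweep\_CVC (Theorem~\ref{thm:main}) & $\epsilon \ge 0$ & $O(nm^2)$ & no \\
Variant (Proposition~\ref{prop:table}) & $\epsilon \ge 0$ & $O(nm\min\{n,m\})$ & if $m>n$ \\
\bottomrule
\end{tabular}
\label{tab:bounds}
\end{table}

We present Sweep\_CVC, which has the four properties, delay $O(nm^2)$, and a working memory of $O(n+m)$ words. It improves the bound of RIn-Close\_CVC2 by a factor of $n^2$, and the bound obtained with a symbol table by a factor of at least $n$. Perturbed numerical biclusters can thus be listed within the bound that In-Close2 has on binary data. The saving is in the dimension that is large in the gene expression datasets of \cite{VZ18}, which have more than $6000$ rows and at most $48$ columns. Our results hold in the general setting of \cite{VZ20}.

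Section~\ref{sec:bic} fixes the notation and states the problem. Section~\ref{sec:recap} recalls the earlier algorithms and the tools that we borrow. Section~\ref{sec:new} develops and analyzes the new algorithm, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Biclustering}
\label{sec:bic}

Write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$, and let $[u,t]$, $(u,t]$ and $[u,t)$ denote intervals of integers. The data matrix $\mathbf{A}_{n\times m}$ has row set $X=[n]$ and column set $Y=[m]$. Each entry $a_{ik}$ is a real number or is missing. Each column $k$ has a tolerance $\epsilon_k\ge 0$.

\begin{mydef}[CVC biclusters]
Column $k$ \emph{accepts} a nonempty set $I\subseteq X$ if none of the entries $a_{ik}$, $i\in I$, is missing and
\begin{equation}
  \max_{i\in I} a_{ik}-\min_{i\in I} a_{ik}\le \epsilon_k .
\end{equation}
The set of columns that accept $I$ is denoted by $I\up$. A \emph{CVC bicluster} is a pair $(I,J)$ with $\emptyset\ne I\subseteq X$ and $J\subseteq I\up$. It is \emph{maximal} if adding any row to $I$, or any column to $J$, gives a pair that is not a CVC bicluster.
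\end{mydef}

The setting of \cite{VZ18} is the case with no missing entry and $\epsilon_k=\epsilon$ for all $k$.

\medskip
\noindent\textbf{Problem}: Given $\mathbf{A}$, the tolerances and an integer $\minRow\in[n]$, to list every maximal CVC bicluster with at least $\minRow$ rows exactly once.
\medskip

We work on a random access machine with words of $\Omega(\log(n+m))$ bits. An entry occupies one word, and the comparisons $a_{ik}\le a_{gk}$ and $a_{ik}-a_{gk}\le\epsilon_k$ take constant time. No other arithmetic is performed on the entries.

\subsection{Maximality and other properties}

\begin{mydef}
Let $K\subseteq Y$. Two distinct rows $g,i$ \emph{clash on $K$} if some column of $K$ does not accept $\{g,i\}$. A nonempty set $I\subseteq X$ is \emph{$K$-maximal} if $K\subseteq I\up$ and $K\not\subseteq (I\cup\{g\})\up$ for every $g\notin I$. It is an \emph{extent} if it is $I\up$-maximal.
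\end{mydef}

The maximal biclusters are exactly the pairs $(I,I\up)$ in which $I$ is an extent, so it suffices to list extents. The set $X$ is always an extent, and it is the only $\emptyset$-maximal set. Hence $(X,X\up)$ is the only maximal bicluster that can have no columns. As in \cite{VZ18}, it is included in the output. The next three properties are immediate from the definitions.

\begin{property}[Anti-monotonicity]
If $\emptyset\ne G\subseteq I$, then $I\up\subseteq G\up$.
\end{property}

\begin{property}[Pairs suffice]
\label{pr:pairs}
If $K\subseteq I\up$ and $g\notin I$, then $K\subseteq(I\cup\{g\})\up$ if and only if $g$ clashes on $K$ with no row of $I$.
\end{property}

\begin{property}[Persistence of maximality]
\label{pr:persist}
If $I$ is $K$-maximal and $K\subseteq K'\subseteq I\up$, then $I$ is $K'$-maximal. In particular, $I$ is an extent.
\end{property}

\subsection{Relation to Formal Concept Analysis}
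\label{subsec:fca}

In a binary matrix, declare every zero to be missing. Then $I\up$ is the usual derivation operator of FCA, and the maximal CVC biclusters are the formal concepts with a nonempty row-set. In that case a column-set $K$ has at most one $K$-maximal set. For perturbed numerical data it may have many, and they may overlap. This is the source of the difficulty.

\section{Recap}
\label{sec:recap}

\subsection{In-Close2 and RIn-Close\_CVC2}

In-Close2 starts from $X$ and examines the columns in increasing order. If column $j$ does not accept the current row-set $I$, it yields one candidate $G\subset I$. The \emph{canonicity test} of CbO discards $G$ if some column $k<j$ accepts $G$ but not $I$. With one candidate and one test of cost $O(nm)$ per column, a bicluster costs $O(nm^2)$.

In the RIn-Close algorithms, the candidates in column $j$ are the maximal subsets of $I$ that $j$ accepts. There may be $|I|$ of them, and two new issues arise. A candidate may be extendable by a row outside $I$, and the same candidate may come from several row-sets $I$. RIn-Close\_CVC2 settles both with a \emph{row-canonicity test}, which selects the possible parent that is lexicographically first in a fixed order of the rows. It applies this test, of cost $O(n^2m)$, to each of the $O(nm)$ candidates of a bicluster.

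We keep these candidates and the canonicity test, and we change the choice of the parent. Speeding up the individual test to $O(nm)$ would still leave $O(n^2m^2)$ per bicluster. To reach $O(nm^2)$, we test all the candidates of a column together.

\subsection{Reverse search and two data structures}

Defining the parent of a maximal set by greedy completion is classical \cite{TIAS77,LLR80,MU04}. Orders that depend on the solution also occur, for another purpose, in proximity search \cite{Prox}. We traverse the resulting tree by reverse search \cite{AF96}, recomputing parents instead of keeping a stack (see also \cite{CGMV16}), and we use the alternating output rule of Uno \cite{Uno03}. We also need two known results.

\begin{lemm}[Sliding extrema; see \cite{Lem06}]
\label{lem:slide}
Given a sequence of $N$ numbers and at most $N$ index intervals whose left ends and right ends are both nondecreasing, the minima and maxima on all the intervals can be found in $O(N)$ total time and $O(N)$ words.
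\end{lemm}

For the maxima, one keeps in a double-ended queue the elements of the current interval that exceed all its later elements. Each element enters and leaves at most once. The minima are symmetric.

\begin{lemm}[Gabow and Tarjan \cite{GT85}]
\label{lem:gt}
Given $D\subseteq[n]$, any sequence of $O(n)$ operations of the following kinds can be executed in $O(n)$ total time and $O(n)$ words: delete an element from $D$; find the largest element of $D$ below a given $g$; find the smallest element of $D$ above a given $g$.
\end{lemm}

This is their linear-time set union algorithm in the case where the union tree is a path, used once for each direction.

\section{Sweep\_CVC}
\label{sec:new}

\subsection{Windows}

The \emph{$j$-order} lists the rows by nondecreasing value in column $j$, with missing values last and ties broken by the original index. \emph{Whenever a column $j$ is fixed, we name the rows $1,\dots,n$ by their positions in the $j$-order.} Comparisons of rows and intervals of rows then refer to this order. For a row $t$ such that $a_{tj}$ is not missing, put
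\begin{equation}
  u(t)=\min\{g\in[t] \;|\; a_{tj}-a_{gj}\le\epsilon_j\}.
\end{equation}
The function $u$ is nondecreasing, and column $j$ accepts the whole interval $[u(t),t]$.

\begin{mydef}[Window]
A \emph{$j$-window} of $I\subseteq X$ is an inclusion-maximal subset of $I$ among those accepted by column $j$.
\end{mydef}

\begin{lemm}
\label{lem:window}
Let $G$ be a $j$-window of $I$, let $t=\max G$, and let $u=u(t)$.
\begin{enumerate}
  \item[(a)] $G=I\cap[u,t]$.
  \item[(b)] If $g\notin G$ and column $j$ accepts $G\cup\{g\}$, then $g\notin I$, $g\ge u$, and $I\cap[u,\max\{t,g\}]=G$.
\end{enumerate}
\end{lemm}
\begin{proof}
By the definition of $u$, a set that contains $t$ and is accepted by $j$ has no row below $u$. So $G\subseteq I\cap[u,t]$. The latter set is accepted by $j$, and (a) follows from the maximality of $G$.

In (b), the same observation gives $g\ge u$, and the maximality of $G$ gives $g\notin I$. If some $i\in I$ satisfied $t<i\le g$, then $a_{tj}\le a_{ij}\le a_{gj}$, and $j$ would accept $G\cup\{i\}$. This is impossible, so the last claim follows from (a).
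\end{proof}

\subsection{The parent of a bicluster}

\begin{mydef}[Sweep completion]
\label{def:sweep}
Let $G$ be a nonempty row-set with $K\cup\{j\}\subseteq G\up$, and let $u=u(\max G)$ in the $j$-order. Start with $S=G$ and scan the rows in the order
\begin{equation}
  u,\ u+1,\ \dots,\ n,\ u-1,\ u-2,\ \dots,\ 1.
  \label{eq:scan}
\end{equation}
Add each scanned row $g\notin S$ to $S$ if it clashes on $K$ with no row of $S$. The final set is denoted by $C_{K,j}(G)$.
\end{mydef}

By Property~\ref{pr:pairs}, $C_{K,j}(G)$ is $K$-maximal.

The \emph{birth column} $\beta(G)$ of an extent $G$ is the least $j\in\{0,\dots,m\}$ such that $G$ is $(G\up\cap[j])$-maximal. It is zero only for $G=X$. Let $G\ne X$, $j=\beta(G)$ and $K=G\up\cap[j-1]$. Since $G$ is not $K$-maximal, we have $G\up\cap[j]\ne K$. Therefore $j\in G\up$, and $G$ is $(K\cup\{j\})$-maximal. We define
\begin{equation}
  \parent(G)=C_{K,j}(G),
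\end{equation}
and we call $G$ a \emph{child} of this set, \emph{born in column $j$}.

\begin{lemm}
\label{lem:parent}
With this notation, $I=\parent(G)$ is an extent and $G\subsetneq I$. Moreover, $I\up\cap[j-1]=K$, $\beta(I)<j$, $j\notin I\up$, and $G$ is a $j$-window of $I$.
\end{lemm}
\begin{proof}
The set $I$ contains $G$ and is $K$-maximal, while $G$ is not. So $G\subsetneq I$, and $I$ is an extent by Property~\ref{pr:persist}. From $K\subseteq I\up\subseteq G\up$ we get $I\up\cap[j-1]=K$, and hence $\beta(I)\le j-1$. For each $i\in I\setminus G$, all columns of $K$ accept $G\cup\{i\}$. As $G$ is $(K\cup\{j\})$-maximal, column $j$ does not accept $G\cup\{i\}$. Thus $G$ is a $j$-window of $I$, and $j\notin I\up$.
\end{proof}

A parent is strictly larger than its child. Consequently, the extents with at least $\minRow$ rows form a tree $\mathcal{T}$ with root $X$.

\subsection{The new row-canonicity test}

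Throughout this subsection and the next, fix an extent $I$ and a column $j>\beta(I)$ with $j\notin I\up$, and put $K=I\up\cap[j-1]$. For each row $g\notin I$, consider its nearest clashing rows of $I$ on both sides in the $j$-order:
\begin{align}
  \ell(g)&=\max\bigl(\{0\}\cup\{i\in I \;|\; i<g \text{ and } i,g \text{ clash on } K\}\bigr),\\
  r(g)&=\min\bigl(\{n+1\}\cup\{i\in I \;|\; i>g \text{ and } i,g \text{ clash on } K\}\bigr).
\end{align}
These numbers do not depend on any window. The order (\ref{eq:scan}) was chosen so that they nevertheless determine, for every window, whether its completion is $I$.

Let $G$ be a $j$-window of $I$, with $t=\max G$ and $u=u(t)$. As in the earlier algorithms, $G$ is \emph{canonical} if $G\up\cap[j-1]=K$. We call $G$ \emph{sweep-canonical} if both of the following hold:
\begin{enumerate}
  \item[(R1)] no row $g\notin I$ satisfies $\ell(g)<u\le g$ and $r(g)>t$;
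  \item[(R2)] no row $g\notin I$ satisfies $g<u$ and $r(g)=n+1$.
\end{enumerate}

\begin{lemm}
\label{lem:row}
A $j$-window $G$ of $I$ satisfies $C_{K,j}(G)=I$ if and only if it is sweep-canonical. In that case $G$ is $(K\cup\{j\})$-maximal, and hence is an extent.
\end{lemm}
\begin{proof}
For $g\notin I$, let $P_g$ consist of $G$ and of the rows of $I$ that precede $g$ in the scan (\ref{eq:scan}). We first show that
\begin{equation}
  C_{K,j}(G)=I \iff \text{every } g\notin I \text{ clashes on } K \text{ with a row of } P_g.
  \label{eq:greedy}
\end{equation}
As long as the current set $S$ is contained in $I$, every scanned row of $I$ is added or is already present, because $K\subseteq I\up$. So, if no row outside $I$ has been added before $g\notin I$ is scanned, then $S=P_g$ at that moment. If the right side of (\ref{eq:greedy}) holds, no row outside $I$ is ever added, and the result is $I$. Otherwise, the first row of the scan for which it fails is added, and the result is not $I$.

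If $g<u$, then $P_g=I\cap(g,n]$. So $g$ clashes with a row of $P_g$ exactly when $r(g)\le n$. Requiring this for all such $g$ is (R2).

If $g\ge u$, then $P_g=I\cap[u,\max\{t,g\}]$ by Lemma~\ref{lem:window}(a). The rows of $P_g$ below $g$ form the set $I\cap[u,g)$. Those above $g$ form the set $I\cap(g,t]$, which is empty if $g>t$. So $g$ clashes with a row of $P_g$ exactly when $\ell(g)\ge u$ or $r(g)\le t$. Requiring this for all such $g$ is (R1). This proves the equivalence.

Now let $G$ be sweep-canonical. We have $K\cup\{j\}\subseteq G\up$. Take any $g\notin G$ such that $j$ accepts $G\cup\{g\}$. By Lemma~\ref{lem:window}(b), $g\notin I$, $g\ge u$ and $P_g=G$. By (\ref{eq:greedy}), $g$ clashes on $K$ with a row of $G$. Hence $G$ is $(K\cup\{j\})$-maximal, and it is an extent by Property~\ref{pr:persist}.
\end{proof}

In particular, no separate test of row-maximality is needed.

\begin{lemm}
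\label{lem:children}
The children of $I$ born in column $j$ are exactly the $j$-windows of $I$ that are canonical and sweep-canonical.
\end{lemm}
\begin{proof}
By Lemma~\ref{lem:parent}, such a child $G$ is a canonical $j$-window of $I$. Its parent is therefore $C_{K,j}(G)$, so $G$ is sweep-canonical by Lemma~\ref{lem:row}.

Conversely, let $G$ be a $j$-window of $I$ that passes both tests. Then $G\up\cap[j]=K\cup\{j\}$, and Lemma~\ref{lem:row} shows that $G$ is an extent with $\beta(G)\le j$. Since $j\notin I\up$, we have $G\subsetneq I$. Every subset of $K$ is contained in $I\up$, so $G$ is not $K'$-maximal for any $K'\subseteq K=G\up\cap[j-1]$. Hence $\beta(G)=j$, and $\parent(G)=C_{K,j}(G)=I$.
\end{proof}

For example, let $\epsilon_1=\epsilon_2=1$, and let rows $1,2,3,4$ be $(0,0)$, $(1,1)$, $(1,2)$, $(2,5)$. The children of $X$ born in column 1 are $I=\{1,2,3\}$ and $I'=\{2,3,4\}$. The set $G=\{2,3\}$ is a 2-window of both, with $u=2$ and $t=3$. For $I$, the outside row 4 has $\ell(4)=1$ and $r(4)=5$, so (R1) fails. For $I'$, the outside row 1 lies below $u$ and has $r(1)=4$, so both conditions hold. Thus $G$ is generated from $I'$ only.

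\subsection{Testing all the windows of a column}

\begin{lemm}
\label{lem:batch}
Suppose that $I$, $K$ and the $k$-orders of all columns $k$ are given. The children of $I$ born in column $j$, each represented by its pair $(u,t)$ and its size, can be listed by increasing $t$ in time
\[
  O\bigl(n(|K|+1)+|I|\,m\bigr)\subseteq O(nm),
\]
using $O(n+m)$ words of working memory.
\end{lemm}
\begin{proof}
We compute the position of each row in the $j$-order in $O(n)$ time, and then apply Lemma~\ref{lem:children} in four steps.

\emph{Step 1: the windows.} Let $t$ run in increasing order through the rows of $I$ whose entry in column $j$ is not missing. Two pointers that only move forward give $u(t)$ and $s(t)=\min(I\cap[u(t),t])$, together with the size of $I\cap[u(t),t]$. All these sets are accepted by $j$, and by Lemma~\ref{lem:window}(a) they include all windows. Since $s$ is nondecreasing, the set for $t$ is a window exactly when $t$ is the last row considered, or the next one, $t'$, has $s(t')>s(t)$. In $O(n)$ time we obtain the windows $G_w=I\cap[u_w,t_w]$, $w\in[p]$, where
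\[
  p\le|I|,\qquad t_1<\dots<t_p,\qquad u_1\le\dots\le u_p .
\]

\emph{Step 2: canonicity.} For each $k\in[j-1]\setminus K$, write down the values $a_{ik}$, $i\in I$, in the $j$-order. Prefix counts tell which windows contain a missing value. Lemma~\ref{lem:slide} gives the minimum and the maximum on each of the other windows (an arbitrary placeholder can stand for the missing values). Discard the windows that $k$ accepts. This costs $O(|I|)$ per column, and $O(|I|\,m)$ in total.

\emph{Step 3: the nearest clashes.} Initialize $\ell(g)=0$ and $r(g)=n+1$ for all $g\notin I$. Fix $k\in K$, and note that no row of $I$ has a missing entry in column $k$. For $g\notin I$, put
\[
  D_k^{+}(g)=\{i\in I \;|\; a_{ik}-a_{gk}>\epsilon_k\},\qquad
  D_k^{-}(g)=\{i\in I \;|\; a_{gk}-a_{ik}>\epsilon_k\},
\]
where both sets are taken to be $I$ if $a_{gk}$ is missing. The rows of $I$ that clash with $g$ on $K$ form the union of these sets over $k\in K$.

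Process the rows $g\notin I$ with $a_{gk}$ missing first, and then the other rows $g\notin I$ in the $k$-order. Along this sequence $D_k^{+}(g)$ only shrinks, and its elements leave in the $k$-order. Starting from $D=I$, we can therefore maintain $D=D_k^{+}(g)$ by at most $|I|$ deletions, which are found by one forward pointer in the $k$-order. We store $D$ by positions in the \emph{$j$-order}, in the structure of Lemma~\ref{lem:gt}. For each $g$, we find its predecessor and its successor in $D$. When they exist, we replace $\ell(g)$ by the larger of $\ell(g)$ and the predecessor, and $r(g)$ by the smaller of $r(g)$ and the successor. This pass costs $O(n)$.

The sets $D_k^{-}(g)$ are treated in the same way, with missing values first and the others by nonincreasing value. After both passes for every $k\in K$, all the values $\ell(g)$ and $r(g)$ are correct. The total cost is $O(n(|K|+1))$.

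\emph{Step 4: sweep-canonicity.} Let $g^{*}$ be the least row $g\notin I$ with $r(g)=n+1$, or $g^{*}=n+1$ if there is none. The window $G_w$ satisfies (R2) exactly when $u_w\le g^{*}$.

For (R1), tabulate $U(x)=|\{w \;|\; u_w\le x\}|$ and $T(x)=|\{w \;|\; t_w\le x\}|$ for $0\le x\le n$. By monotonicity, $u_w\le x$ is equivalent to $w\le U(x)$, and $t_w\le x$ is equivalent to $w\le T(x)$. So a row $g\notin I$ violates (R1) for $G_w$ exactly when
\begin{equation}
  U(\ell(g))<w\le\min\{U(g),\,T(r(g)-1)\}.
\end{equation}
Each row thus rules out an interval of window indices. For each nonempty interval, add $1$ to a counter at its first index and subtract $1$ just after its last index. The windows satisfying (R1) are those at which the prefix sum of the counters is zero. This step costs $O(n)$.

Adding the four costs gives the time bound. Each step uses a constant number of arrays of length $O(n+m)$, which are reused from one column $k$ to the next.
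\end{proof}

\subsection{The algorithm}

For an extent $G\ne X$, let $\key(G)=(j,t)$, where $j=\beta(G)$ and $t=\max G$ in the $j$-order. By Lemmas~\ref{lem:window}(a) and \ref{lem:parent}, distinct children of the same extent have distinct keys. We compare keys lexicographically.

For $j>\beta(I)$, the function NextChild$(I,j,t)$ returns the child of $I$ in $\mathcal{T}$ with the least key greater than $(j,t)$, if there is one. It computes $I\up$, and applies Lemma~\ref{lem:batch} in turn to those of the columns $j,j+1,\dots,m$ that are not in $I\up$. It stops at the first child with at least $\minRow$ rows and key greater than $(j,t)$, and builds the row-set of that child. By Lemma~\ref{lem:parent}, no child is born in a column of $I\up$ or in a column $k\le\beta(I)$.

Algorithm~\ref{alg:sweep} traverses $\mathcal{T}$ with this function. Its whole state is the current extent $I$, a cursor $(j,t)$, and the parity $d$ of the depth of $I$.

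\begin{algorithm}
\caption{\textit{Sweep\_CVC}}
\label{alg:sweep}
\begin{algorithmic}[1]
  \small
  \REQUIRE Matrix $\mathbf{A}$, tolerances $\epsilon_1,\dots,\epsilon_m$, minimum number of rows $\minRow$
  \STATE Compute the $k$-order of every column $k$
  \STATE $I\leftarrow X$; \ $(j,t)\leftarrow(1,0)$; \ $d\leftarrow 0$; \ Output$(X,X\up)$
  \LOOP
    \STATE $G\leftarrow$ NextChild$(I,j,t)$
    \IF{$G$ exists}
      \STATE \textbf{if} $d=1$ \textbf{then} Output$(G,G\up)$
      \STATE $(j,t)\leftarrow(\beta(G)+1,0)$; \ $I\leftarrow G$
    \ELSE
      \STATE \textbf{if} $d=1$ \textbf{then} Output$(I,I\up)$
      \STATE \textbf{if} $I=X$ \textbf{then stop}
      \STATE $(j,t)\leftarrow\key(I)$; \ $I\leftarrow\parent(I)$
    \ENDIF
    \STATE $d\leftarrow 1-d$
  \ENDLOOP
\end{algorithmic}
\end{algorithm}

\textbf{Worst-case complexity} - The set $I\up$, and the minimum and maximum of each of its columns on $I$, are computed in $O(nm)$ time. With these values, for each $g\notin I$ we find in $O(m)$ time the first column of $I\up$ that does not accept $I\cup\{g\}$. For $I\ne X$, the largest of these columns is $\beta(I)$. The sweep completion also takes $O(m)$ time per row, if we maintain the minimum and maximum of each column of $K$ on $S$. Thus $I\up$, $\beta(I)$, $\key(I)$ and $\parent(I)$ each cost $O(nm)$ time and $O(n+m)$ words. NextChild applies Lemma~\ref{lem:batch} at most $m$ times, so one iteration of the loop costs $O(nm^2)$.

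\begin{theorem}
\label{thm:main}
Sweep\_CVC is an (1) efficient, (2) complete, (3) correct, and (4) non-redundant algorithm for listing the maximal CVC biclusters with at least $\minRow$ rows. After $O(nm\log n)$ time to sort the columns, its delay is $O(nm^2)$, and its total time is
\begin{equation}
  O\Bigl(\sum_{(I,J)}\bigl(nm(|J|+1)+|I|\,m^2\bigr)\Bigr)\subseteq O(qnm^2),
  \label{eq:total}
\end{equation}
where the sum runs over the $q$ listed biclusters. Besides the matrix and its $m$ sorted orders, which are only read, it uses $O(n+m)$ words of memory.
\end{theorem}
\begin{proof}
When the algorithm first reaches an extent $I$, the cursor is $(\beta(I)+1,0)$, which is smaller than the key of every child of $I$. When it returns to $I$ from a child, the cursor is the key of that child. It therefore performs a depth-first traversal of $\mathcal{T}$, visiting the children of each node by increasing key. A node of even depth is output when it is entered from above (the root in line~2). A node of odd depth is output when it is left for its parent. There are no other outputs.

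\noindent (1) Efficiency: An iteration that starts with $d=1$ produces an output in either branch, and $d$ alternates. So at most two iterations pass from one output to the next output or to termination, and the delay is $O(nm^2)$.

For the total time, let $I$ have $c$ children in $\mathcal{T}$, and let $J=I\up$. There are $c+1$ iterations at $I$. Each call of NextChild after the first resumes in the column where the previous one stopped, so Lemma~\ref{lem:batch} is applied at most $m+c$ times at $I$, always with $K\subseteq J$. Charge to each child one of these applications and the remaining work of one iteration, which is $O(nm)$ in all. What is left at $I$ is $O(nm(|J|+1)+|I|\,m^2)$. This gives (\ref{eq:total}). The state and every subroutine use $O(n+m)$ words, and there is no recursion.

\noindent (2) Completeness: By Lemma~\ref{lem:parent}, following parents from any extent with at least $\minRow$ rows leads to $X$ through larger extents. So every such extent is a node of $\mathcal{T}$, and it is output.

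\noindent (3) Correctness: Every output has the form $(I,I\up)$, and so it is a CVC bicluster. Its row-set is $X$ or has passed the size test of NextChild.

\noindent (4) Non-Redundancy: By Lemma~\ref{lem:children}, every visited row-set is an extent, so every output is maximal. Each extent other than $X$ has exactly one parent, and each node of the tree is output once.
\end{proof}

The table of sorted orders can be dispensed with. One iteration makes $O(m^2)$ passes over column orders and needs at most two orders at a time. Sorting on demand therefore gives delay $O(nm^2\log n)$ with $O(n+m)$ words besides the read-only input.

The dependence on $n$ in Theorem~\ref{thm:main} cannot be improved by an algorithm that writes out the rows of each bicluster. Indeed, take $a_{ik}=i$ and $\epsilon_k=\lfloor n/2\rfloor$ for all $i$ and $k$. The extents are $X$ and the intervals of $\lfloor n/2\rfloor+1$ rows, so each output takes $\Omega(n)$ time. For every fixed $m$, the delay of Sweep\_CVC is thus optimal up to a constant factor.

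\subsection{Sweep\_CVC with Symbol Table}

When $m>n$, the canonicity test is the expensive step, and it can be traded for memory.

\begin{proposition}
\label{prop:table}
With $O(qn+nm)$ words of memory, each large enough to hold an address, the maximal CVC biclusters with at least $\minRow$ rows can be listed with delay $O(nm\min\{n,m\})$ after sorting the columns.
\end{proposition}
\begin{proof}
If $m\le n$, use Theorem~\ref{thm:main}. Otherwise, keep a queue of unprocessed extents and a binary trie of the characteristic vectors of all extents found. Both initially contain $X$.

Remove an extent $I$ from the queue and output $(I,I\up)$. Go through $j=1,\dots,m$, maintaining an $n\times n$ table of the pairs of rows that clash on $K=I\up\cap[j-1]$. This takes $O(n^2)$ time per column. If $j>\beta(I)$ and $j\notin I\up$, read all the values $\ell(g)$ and $r(g)$ from the table in $O(n^2)$ time, and run Steps 1 and 4 of Lemma~\ref{lem:batch}. Search the trie for each sweep-canonical window with at least $\minRow$ rows, and insert it into the trie and the queue if it is new. There are at most $n$ windows, and each costs $O(n)$.

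By Lemma~\ref{lem:row}, every inserted set is an extent. By Lemmas~\ref{lem:parent} and \ref{lem:children}, the sets searched for include all children of $I$ in $\mathcal{T}$, so every node of $\mathcal{T}$ is reached. The trie prevents repetitions. Each extent gives one output and is processed in $O(n^2m)$ time. The trie and the queue occupy $O(qn)$ words, and the rest occupies $O(n^2+nm)=O(nm)$ words.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Sweep\_CVC lists the maximal perturbed CVC biclusters with delay $O(nm^2)$ and linear working memory, where RIn-Close\_CVC2 has a bound of $O(n^3m^2)$ per bicluster. The gain comes from the sweep completion. Under this choice of parent, each outside row affects all the candidates of a column through only two numbers, and these numbers are found in linear time for each column of the current bicluster. Our results are worst-case bounds, and we have not compared running times experimentally.

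A minimum number of columns can be imposed by filtering the output, but the delay bound then refers to the unfiltered list. No algorithm has polynomial delay under both size thresholds unless $\mathrm{P}=\mathrm{NP}$: by Subsection~\ref{subsec:fca}, it would decide the NP-complete Balanced Complete Bipartite Subgraph problem \cite{GJ79}.

We do not claim that the factor $m^2$ is optimal. For binary matrices, better bounds have been given in some ranges of $n$ and $m$, by transposing the matrix, by fast matrix multiplication \cite{MU04}, or by algorithms that build the whole concept lattice \cite{NR99,FH08}. We leave open whether the delay of Proposition~\ref{prop:table} can be achieved for numerical matrices with polynomial memory.

\end{document}
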